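# Sharp lower bounds on the discrepancy between fitted Poisson-Dirichlet and generalized Gamma inferences for species variety

Claude

*Autonomous unpublished manuscript*

**Abstract:** Favaro and James (2015) studied the number of new species in $m$ further observations under the Poisson-Gamma class of priors. They found that the two parameter Poisson-Dirichlet (PD) and normalized generalized Gamma (GG) priors, fitted by maximum marginal likelihood, give almost the same inferences. They argued that this agreement improves as the sample size $n$ and the number $k$ of observed species grow. We determine how far this holds.

For a fixed discount $\alpha$ common to both priors, and every sample with $2\le k\le n-1$, we find the supremum over $m$ of the total variation distance between the fitted posteriors, up to constants depending on $\alpha$. It vanishes if and only if $k\to\infty$ and $k/n\to0$, and its smallest possible order is $k^{-3/4}$.

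When $\alpha$ is also fitted, we treat a class of power law samples which includes Zeta samples. The PD discount then exceeds the GG discount by asymptotically an explicit positive multiple of $(\log n)/k$. For $m\ge n$, the posteriors merge in Kolmogorov distance if and only if $\log m=o(\sqrt k/\log n)$. We also construct samples, with $k$ and $m$ proportional to $n$, for which the limiting ratio of GG to PD credible interval lengths is as small as we wish.

**MSC 2020 subject classifications:** Primary 62F15, 60G57; secondary 62C12.

**Keywords and phrases:** Empirical Bayes, Gibbs-type priors, merging of posterior distributions, normalized generalized Gamma prior, species sampling, two parameter Poisson-Dirichlet prior.

## 1. Introduction

Suppose that a sample of $n$ individuals contains $k$ species, with frequencies $n_1,\dots,n_k$. A basic measure of the variety still to be discovered is the number $K_{n,m}$ of new species among $m$ further individuals. Lijoi et al. [15] obtained its posterior distribution under Gibbs-type priors. Its large $m$ limit was found by Favaro et al. [10] for the PD prior and by Favaro et al. [11] for the normalized GG prior. Favaro and James [9] gave a common representation of these limits for the Poisson-Gamma (PG) class, which consists of the mixtures of normalized GG priors with a given discount $\alpha\in(0,1)$.

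What this extension can change in practice depends on how the prior is chosen. In Section 3 of [9] the parameters maximize the marginal likelihood, and the PD and GG inferences turn out to be very close. The authors explain this informally. A PD prior with $\theta>0$ is a Gamma mixture of GG priors, and the posterior of the mixing variable should concentrate near the fitted GG parameter. They conclude that the two inferences approach each other as $n$ and $k$ increase.

The available theory does not settle this. For fixed parameters and a common discount, the theorem of Blackwell and Dubins [6] gives merging for data generated by either prior. Arbel and Favaro [1] approximate the one-step predictive probabilities of a fixed Gibbs-type prior by those of a PD prior, again for data generated by the model. Petrone et al. [16] compare empirical Bayes and Bayes posteriors in general models. The fitted PD parameters are studied in [2, 3, 12, 14], and Ascolani et al. [2] show that the fitted $\theta$ can diverge. Contardi et al. [7] prove a Gaussian limit for the PD posterior of $K_{n,m}$ when $n$, $k$, $m$ and $\theta$ are proportional. To our knowledge, no lower bound on the discrepancy between the two fitted posteriors is available.

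In this paper we give three such bounds, each with a matching upper bound or an exact limit. The first concerns a common discount, and it covers every sample with $2\le k\le n-1$, with no model for the data. The other two concern the full procedure of [9], where each prior has its own fitted discount. For power law samples we find the exact range of $m\ge n$ over which the inferences agree. We then construct samples for which $n$ and $k$ diverge and the mixing variable does concentrate, and yet the inferences remain different.

Section 2 states the results. Section 3 compares them with the numerical findings of [9]. All proofs are in the Appendix.

## 2. Discrepancy between the fitted posterior distributions

Let $K_j$ be the number of species among the first $j$ observations. Let $S=\lim_j K_j/j^\alpha$ be the $\alpha$-diversity, and set $T=S^{-1/\alpha}$. A Gibbs-type prior with parameter $(\alpha,h)$ has density $h(T)$ with respect to the normalized $\alpha$-stable prior (Pitman [17]). The PD and GG priors correspond, respectively, to
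$$
h(t)=\frac{\Gamma(1+\theta)}{\Gamma(1+\theta/\alpha)}\,t^{-\theta}\quad(\theta>-\alpha),
\qquad
h(t)=e^{b-b^{1/\alpha}t}\quad(b>0).
\tag{1}
$$
We write $\mathbb P_{\alpha,\theta}$ and $\mathbb Q_{\alpha,b}$ for the corresponding posterior laws, and $G_a$ for a Gamma variable with shape $a$ and scale 1. For $\theta>0$, the first function in (1) is the mixture of the second over $b=G_{\theta/\alpha}$; see Pitman and Yor [18].

Set
$$
H(\alpha)=(k-1)\log\alpha+\sum_{j=1}^k\sum_{i=1}^{n_j-1}\log(i-\alpha).
$$
The marginal likelihoods in (10) and (11) of [9] are $e^{H(\alpha)}\Gamma(k)/\Gamma(n)$ multiplied by, respectively,
$$
L_{\rm PD}(\alpha,\theta)=\frac{\prod_{i=1}^{k-1}(1+\theta/(i\alpha))}{\prod_{i=1}^{n-1}(1+\theta/i)},
\qquad
L_{\rm GG}(\alpha,b)=e^b\,\mathbb E\Big[\big(1-(b/G_k)^{1/\alpha}\big)_+^{n-1}\Big].
\tag{2}
$$
Throughout we assume $2\le k\le n-1$.

First fix $\alpha$. Let $\hat\theta$ be any maximizer of $L_{\rm PD}(\alpha,\cdot)$, and let $\hat b$ be the maximizer of $L_{\rm GG}(\alpha,\cdot)$, which is unique by Lemma 3. The likelihood is linear in the mixing distribution, so the GG prior with parameter $\hat b$ is also the best fit in the entire PG class. Define
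$$
\Delta_{n,k}=\sup_{m\ge1}\ \sup_{E\subset\mathbb N_0}\big|\mathbb P_{\alpha,\hat\theta}[K_{n,m}\in E]-\mathbb Q_{\alpha,\hat b}[K_{n,m}\in E]\big|.
$$
Let $\psi$ be the digamma function. For $\beta>-1$, define $b_0=b_0(\beta)$ and $\delta=\delta(\beta)$ by
$$
(1-\alpha)\log b_0=\alpha\log\alpha+\psi(1+\beta)-\alpha\psi(1+\alpha\beta),
\qquad \delta=b_0-\beta .
\tag{3}
$$
Lemma 1 shows that $\delta>0$. We denote by $N$ a standard Gaussian variable and by $\Phi$ its distribution function.

**Theorem 1.** *Fix $\alpha\in(0,1)$, and set*
$$
r=\Big(\frac kn\Big)^{\alpha/(1-\alpha)},\qquad R_{n,k}=r+\frac{1}{\sqrt k\,(1+kr)} .
$$
*There are constants $c,C>0$, depending only on $\alpha$, such that*
$$
cR_{n,k}\le\Delta_{n,k}\le CR_{n,k}\qquad\text{for all }2\le k\le n-1 .
\tag{4}
$$
*If $k\to\infty$ and $k/n\to0$, then, with $b_0$ and $\delta$ evaluated at $\hat\theta/\alpha$,*
$$
\Delta_{n,k}\sim\frac12\,\mathbb E\left|\frac{\delta}{\sqrt k}\,N+\frac{b_0}{2\alpha k}\,(N^2-1)\right| .
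\tag{5}
$$

It follows that $\Delta_{n,k}\to0$ if and only if $k\to\infty$ and $k/n\to0$. Considering separately $r\ge k^{-3/4}$ and $r<k^{-3/4}$, we also obtain
$$
\Delta_{n,k}\ge \tfrac c2\,k^{-3/4}\qquad\text{for all }2\le k\le n-1.
$$
This order is attained when $n\asymp k^{(3+\alpha)/(4\alpha)}$. In the usual regime $k\asymp n^\alpha$, the order is $k^{-1/2}$.

The two terms in (5) are a difference in location and a difference in spread. The first decreases in order as the fitted parameter grows, while the second increases, and they cannot cancel. Their balance gives the exponent $3/4$.

We now fit the discount as well. Let $(\hat\alpha_1,\hat\theta)$ and $(\hat\alpha_2,\hat b)$ be any global maximizers of the two marginal likelihoods, with $\alpha$ ranging over $(0,1)$. Write $\hat{\mathbb P}$ and $\hat{\mathbb Q}$ for the fitted posteriors. Let $M_l$ be the number of species observed $l$ times, and let $c_{l,\alpha}=\alpha(1-\alpha)_{l-1}/l!$, where $(a)_l$ is the rising factorial.

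Consider sequences of samples such that, for some $\alpha_0\in(0,1)$ and $s>0$, as $n\to\infty$,
$$
\frac{k}{n^{\alpha_0}}\to s,\qquad \frac{M_l}{k}\to c_{l,\alpha_0}\ \text{ for every }l,\qquad H'(\alpha_0)=o\Big(\frac{k}{\log n}\Big).
\tag{6}
$$
Put $b_*=(\alpha_0^{\alpha_0}s)^{1/(1-\alpha_0)}$, and let $\beta_*$ solve $b_0(\beta_*)=b_*$ with $\alpha=\alpha_0$. This is the known limiting equation for the fitted PD parameter [3, 14]. Finally, set
$$
\delta_*=b_*-\beta_*>0,\qquad
I=\frac1{\alpha_0^2}+\sum_{l\ge2}c_{l,\alpha_0}\sum_{i=1}^{l-1}\frac1{(i-\alpha_0)^2}.
$$

**Theorem 2.** *Under (6), the joint maximizers exist for large $n$, and*
$$
\hat\alpha_1-\hat\alpha_2\sim\frac{\delta_*}{I}\,\frac{\log n}{k}.
\tag{7}
$$
*If $m\ge n$ and $(\log n)(\log m)/\sqrt k\to t\in[0,\infty]$, then*
$$
\sup_x\big|\hat{\mathbb P}[K_{n,m}\le x]-\hat{\mathbb Q}[K_{n,m}\le x]\big|\longrightarrow 2\Phi\Big(\frac{\delta_*t}{2I}\Big)-1 .
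\tag{8}
$$
*For independent observations from the Zeta distribution with exponent $1/\alpha_0$, condition (6), and hence these conclusions, hold in probability.*

For such data the conclusion of [9] is therefore correct at every polynomial horizon $m\ge n$. It does not hold uniformly in $m$, and it fails first when $\log m$ is of order $\sqrt k/\log n$.

Our last result gives a failure at horizons proportional to $n$. For $x,y\in(0,1)$ define
$$
p_l(\alpha,x)=\frac{c_{l,\alpha}\,x^l}{1-(1-x)^\alpha},\qquad
\rho(y)=\frac{y^{1-\alpha}-y}{\alpha(1-y)},\qquad
\kappa(y)=\frac{y^\alpha}{\alpha}-y .
$$
The probabilities $p_l(\alpha,x)$, $l\ge1$, form the tilted Sibuya distribution, which was used for the PD model by Dolera and Favaro [8]. Since
$$
\rho(y)=\int_0^1\{1+u(1-y)/y\}^{\alpha-1}\,du,
$$
the function $\rho$ increases from $0$ to $1$. The function $\kappa$ increases from $0$ to $\gamma=(1-\alpha)/\alpha$. We extend both to $[0,1]$ by continuity.

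**Theorem 3.** *Fix $\alpha_0,y\in(0,1)$, and evaluate $\rho$ and $\kappa$ with $\alpha=\alpha_0$. Consider the sample with $M_l=\lfloor J\,p_l(\alpha_0,1-y)\rfloor$, and let $J\to\infty$. Then $k/n\to\rho(y)$, the joint maximizers eventually exist, and $\hat\alpha_1,\hat\alpha_2\to\alpha_0$. Under the fitted PD posterior, the ratio of the Gamma mixing variable to $\hat b$ tends to 1 in probability.*

*If $m/n\to\tau\in(0,\infty)$, there are constants $e_J$ and $\sigma_0>0$ such that $(K_{n,m}-e_J)/(\sigma_0\sqrt n)$ converges in distribution to $N$ under $\hat{\mathbb P}$ and to $\omega N$ under $\hat{\mathbb Q}$, where*
$$
\omega^2=\frac{1+\kappa\big(y/\{1+\tau(1-y)\}\big)}{1+\kappa(y)}\in(\alpha_0,1).
\tag{9}
$$

At any fixed level, the ratio of the lengths of the GG and PD equal-tailed credible intervals thus tends to $\omega$. Letting $\tau\to\infty$ and then $y\to1$ in (9) shows that the infimum of $\omega$ is $\sqrt{\alpha_0}$. This can be made arbitrarily small by the choice of $\alpha_0$.

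These samples belong to the proportional regime of [7]. A fixed discrete population has $k/n\to0$ almost surely, so the example describes large samples in which new species are still frequent.

## 3. Illustration

We compare the theory with the values reported in [9]. The figures below are evaluations of asymptotic formulas, and no new simulation is involved.

Tables 5 and 6 of [9] contain eight fits to Zeta data with $n=2000$. In all eight the PD discount exceeds the GG discount, by $0.001$ or $0.002$. In all eight, also, $\hat b>\hat\theta/\hat\alpha_1$. These are the signs given by (7) and by $\delta_*>0$.

In the prosody example of [9], $n=30902$, $k=309$, $\hat\theta=3.506$, and both discounts are reported as $0.393$. With this common discount, the two coefficients in (5) are about $0.001$ and $0.037$. The posteriors should therefore differ mainly in spread. By Lemma 4, the ratio of interval lengths for the limit $S$ is approximately $\{1+\kappa(y)\}^{-1/2}$, where $y=\hat\theta/(\hat\theta+n)$. This ratio is about $0.97$. In Table 7 of [9], all ten GG intervals are shorter than their PD counterparts. The ratios, which include Monte Carlo error, are about $0.93$ at level 95% and $0.97$ at level 99%.

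The effect is larger when $k/n$ is not small. In Theorem 3, take $\alpha_0=1/2$, $y=1/4$ and $\tau=20$. Then $k/n\to2/3$ and $\omega^2=79/112$. The 95% GG interval is asymptotically 16% shorter than the PD interval, and its PD posterior probability is about 90%.

## Appendix

By Bayes' theorem, $L_{\rm PD}$ and $L_{\rm GG}$ are the $\mathbb P_{\alpha,0}$-expectations of the functions (1) evaluated at $T$. Moreover,
$$
\frac{d\mathbb Q_{\alpha,b}}{d\mathbb P_{\alpha,\theta}}\ \propto\ T^\theta e^{-b^{1/\alpha}T}.
\tag{10}
$$
This ratio is a function of $S=\lim_m K_{n,m}/m^\alpha$, and total variation is lower semicontinuous under weak convergence. Hence $\Delta_{n,k}$ equals the total variation distance between $\mathbb P_{\alpha,\hat\theta}$ and $\mathbb Q_{\alpha,\hat b}$.

Write $\beta=\theta/\alpha$ and $\Lambda=k+\beta$. By Proposition 2 of [10], under $\mathbb P_{\alpha,\theta}$ the variable $S$ is the product of a Beta$(\Lambda,n/\alpha-k)$ variable and an independent PD$(\alpha,\theta+n)$ diversity. Equivalently,
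$$
\mathbb E_{\mathbb P}[T^{-z}]=\frac{\Gamma(\Lambda+z/\alpha)\,\Gamma(n+\theta)}{\Gamma(\Lambda)\,\Gamma(n+\theta+z)},\qquad z>-\alpha\Lambda .
\tag{11}
$$
The mean and variance of $\log T$ are therefore
$$
\mu=\psi(n+\theta)-\psi(\Lambda)/\alpha,\qquad v=\psi'(\Lambda)/\alpha^2-\psi'(n+\theta).
$$
Set $Z=(\log T-\mu)/\sqrt v$ and $a=b^{1/\alpha}e^\mu$. Then (10) becomes
$$
\frac{d\mathbb Q}{d\mathbb P}=\frac{e^{\ell(Z)}}{\mathbb E_{\mathbb P}e^{\ell(Z)}},\qquad
\ell(z)=(\theta-a)\sqrt v\,z-a\big(e^{\sqrt v z}-1-\sqrt v\,z\big).
\tag{12}
$$

In Lemmas 2, 4 and 5, $\theta$ maximizes $L_{\rm PD}(\alpha,\cdot)$. The discount may vary with the sample, provided that it converges in $(0,1)$. In limiting formulas, $\alpha$ denotes its limit.

**Lemma 1.** *The map $b_0$ is an increasing bijection from $(-1,\infty)$ onto $(0,\infty)$. Moreover, $\delta>0$ and $\delta\asymp1/(1+b_0)$, uniformly in $\beta$ and locally uniformly in $\alpha$.*

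*Proof.* The derivative of the right side of (3) is
$$
\sum_{i\ge1}\{(\beta+i)^{-2}-(\beta+i/\alpha)^{-2}\}>0.
$$
As $\beta\to-1$, we have $b_0\to0$ and $\delta\to1$. Clearly $\delta>0$ for $\beta\le0$.

For $x>0$ put $\eta(x)=\psi(1+x)-\log x$. Binet's formula gives
$$
x\eta(x)=\int_0^\infty e^{-t}\phi(t/x)\,dt,\qquad \phi(t)=\frac1t-\frac1{e^t-1}.
$$
Since $\phi'(t)=-t^{-2}+\{2\sinh(t/2)\}^{-2}<0$, the function $x\eta(x)$ is strictly increasing. Thus, for $\beta>0$,
$$
(1-\alpha)\log(b_0/\beta)=\eta(\beta)-\alpha\eta(\alpha\beta)>0.
$$
The expansion $\eta(x)=1/(2x)-1/(12x^2)+O(x^{-4})$ gives $\delta\sim1/(12\alpha\beta)$ as $\beta\to\infty$. The limits at both ends are locally uniform in $\alpha$, so continuity completes the proof. ∎

**Lemma 2.** *Suppose that $k\to\infty$ and $k/n\to\rho(y)$, with $y\in[0,1]$. Then $v\asymp1/\Lambda$, and $\mathbb E_{\mathbb P}e^{uZ}\to e^{u^2/2}$ for every real $u$. Also, $e^\mu=\alpha b_0^{-\gamma}$, and*
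$$
\frac{\theta}{\theta+n}\to y,\qquad \frac{\alpha\Lambda}{\theta+n}\to y^{1-\alpha},\qquad \theta v\to\kappa(y),\qquad \alpha b_0v\to\kappa(y).
$$
*If $y=0$, then $\Lambda\sim k$, $v\sim1/(\alpha^2k)$ and $b_0\sim k(\alpha k/n)^{\alpha/(1-\alpha)}$.*

*Proof.* Since $n+\theta\ge\alpha\Lambda$,
$$
v=\frac1{\alpha^2\Lambda}-\frac1{n+\theta}+O(\Lambda^{-2})\asymp\frac1\Lambda .
\tag{13}
$$
The third derivative of the logarithm of (11) is $O(\Lambda^{-2})$ for $|z|\le\alpha\Lambda/2$. Taylor's formula at $z=-u/\sqrt v$ gives the limit of $\mathbb E_{\mathbb P}e^{uZ}$.

The function $L_{\rm PD}(\alpha,\cdot)$ vanishes at both ends of $(-\alpha,\infty)$. Its maximizer therefore satisfies
$$
\sum_{i=1}^{k-1}\frac1{\theta+i\alpha}=\sum_{i=1}^{n-1}\frac1{\theta+i}.
\tag{14}
$$
This says that $\mu=\psi(1+\theta)-\psi(1+\beta)/\alpha$, which by (3) is $e^\mu=\alpha b_0^{-\gamma}$. Using the definition of $\mu$ and $\psi(x)=\log x+O(1/x)$, we get
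$$
\frac{b_0}{\Lambda}\sim\Big(\frac{\alpha\Lambda}{n+\theta}\Big)^{\alpha/(1-\alpha)}.
\tag{15}
$$

Take a subsequence on which $\alpha\Lambda/(n+\theta)\to\bar y^{1-\alpha}$, with $\bar y\in[0,1]$. Since $\delta$ is bounded, (15) gives $\beta/\Lambda\to\bar y^\alpha$. Hence
$$
\frac\theta{\theta+n}\to\bar y,\qquad \frac k{\theta+n}\to\frac{\bar y^{1-\alpha}-\bar y}\alpha.
$$
If $\bar y<1$, it follows that $k/n\to\rho(\bar y)$. If $\bar y=1$, then $\theta/n\to\infty$, and (14) gives $k/n\to1$. In both cases $\bar y=y$. The remaining assertions follow from (13) and (15). ∎

**Lemma 3.** *Let $g(z)=(1+1/z)^{k-1}\{1-(1+z)^{-1/\alpha}\}^{n-1}$. Then $L_{\rm GG}(\alpha,b)=\mathbb E\,g(G_k/b)$, and its derivative in $b$ changes sign exactly once, from positive to negative. For all parameter values,*
$$
\max\{L_{\rm PD}(\alpha,\theta),L_{\rm GG}(\alpha,b)\}\le n\max_z g(z)\le n(1-r)^{-(k-1)} .
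\tag{16}
$$

*Proof.* The representation follows from (2) by shifting the Gamma integration variable by $b$. We have
$$
z(1+z)\frac{g'(z)}{g(z)}=-(k-1)+\frac{(n-1)z}{\alpha\{(1+z)^{1/\alpha}-1\}} .
\tag{17}
$$
The right side decreases from $n-k$ to $-(k-1)$, so it has a single zero $z_*$. Furthermore,
$$
b\,\partial_bL_{\rm GG}=-\frac{b^ke^{-bz_*}}{\Gamma(k)}\int_0^\infty z^kg'(z)e^{b(z_*-z)}\,dz .
$$
The integral is strictly increasing in $b$, because $g'(z)$ has the sign of $z_*-z$. It tends to $-\infty$ as $b\to0$, because $g'(z)\sim-(k-1)z^{-2}$ at infinity. Finally, $L_{\rm GG}\to g(0+)=0$ as $b\to\infty$. This proves the assertion on the sign.

By (17) and the mean value theorem,
$$
(1+z_*)^\gamma\ge\frac{n-1}{k-1}\ge \frac nk.
$$
Hence $1\le g(z_*)\le(1+1/z_*)^{k-1}\le(1-r)^{-(k-1)}$. Clearly $L_{\rm GG}\le g(z_*)$. The mixture representation gives $L_{\rm PD}\le g(z_*)$ for $\theta>0$. For $\theta\le0$ we have $(1+\beta)/(1+\theta)\le1$, and so
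$$
L_{\rm PD}\le\prod_{i=2}^{n-1}(1-1/i)^{-1}=n-1.\qquad∎
$$

**Lemma 4.** *In Lemma 2 suppose that $y<1$, and write $\kappa=\kappa(y)$. Then $\hat b=b_0\{1+o(\sqrt v)\}$. At $b=\hat b$ we have $\ell(z)\to-\kappa z^2/2$ locally uniformly, and $\ell(z)\le C|z|$. In particular, $Z$ converges to $N/\sqrt{1+\kappa}$ under $\mathbb Q_{\alpha,\hat b}$. If $0<y<1$, then*
$$
L_{\rm GG}(\alpha,\hat b)/L_{\rm PD}(\alpha,\theta)\to\{\alpha(1+\kappa)\}^{-1/2}.
\tag{18}
$$

*Proof.* Differentiating the likelihood and using $e^\mu=\alpha b_0^{-\gamma}$,
$$
\partial_b\log L_{\rm GG}=1-\frac{b^\gamma}{\alpha}\mathbb E_{\mathbb Q}T
=1-(b/b_0)^\gamma\,\mathbb E_{\mathbb Q}e^{\sqrt vZ}.
$$
Fix $x\in\mathbb R$ and take $b=b_0e^{x\sqrt v}$, so that $a=\alpha b_0e^{x\sqrt v/\alpha}$. Lemmas 1 and 2 give $(\theta-a)\sqrt v\to-\kappa x/\alpha$ and $av\to\kappa$. Thus
$$
\ell(z)\to-\kappa xz/\alpha-\kappa z^2/2
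$$
locally uniformly, and $\ell(z)\le C|z|$.

The exponential moments in Lemma 2 provide uniform integrability. Under $\mathbb Q$, therefore, $Z$ converges with all exponential moments to a Gaussian variable with mean $-\kappa x/\{\alpha(1+\kappa)\}$ and variance $1/(1+\kappa)$. It follows that
$$
v^{-1/2}\,\partial_b\log L_{\rm GG}\to-\gamma x+\frac{\kappa x}{\alpha(1+\kappa)}=-x\,\frac{\gamma-\kappa}{1+\kappa}.
$$
Since $\kappa<\gamma$, Lemma 3 eventually places $\hat b$ between $b_0e^{-x\sqrt v}$ and $b_0e^{x\sqrt v}$, for every $x>0$. The same computation at $b=\hat b$ gives the assertions on $\ell$ and $Z$.

For (18), use (1) and $e^\mu=ab^{-1/\alpha}$ to write
$$
\frac{L_{\rm GG}(\alpha,b)}{L_{\rm PD}(\alpha,\theta)}
=\frac{\Gamma(1+\beta)e^bb^{-\beta}}{\Gamma(1+\theta)e^aa^{-\theta}}\ \mathbb E_{\mathbb P}e^{\ell(Z)} .
$$
If $y>0$, then $\beta\asymp\Lambda$, so $\hat b-\beta=o(\sqrt\beta)$ and $a-\theta=o(\sqrt\theta)$. By Stirling's formula, the fraction tends to $\alpha^{-1/2}$. The expectation tends to $(1+\kappa)^{-1/2}$. ∎

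**Proof of Theorem 1.** It suffices to show that every sequence of samples has a subsequence on which $\Delta_{n,k}\asymp R_{n,k}$. We may assume that one of the following three cases holds.

*Case 1: $k\to\infty$ and $k/n\to0$.* At $b=\hat b$, Lemmas 2 and 4 give
$$
A:=(\theta-a)\sqrt v=-\frac{\delta}{\sqrt k}\{1+o(1)\}+o\Big(\frac{b_0}k\Big),\qquad B:=av\sim\frac{b_0}{\alpha k}.
$$
Set $\varepsilon=|A|+B$. By Lemma 1 and $b_0\asymp kr$,
$$
\varepsilon\asymp\delta/\sqrt k+b_0/k\asymp R_{n,k}\to0.
$$
Taylor's formula and $\ell(z)\le|Az|$ give, eventually,
$$
|\ell(z)-Az+Bz^2/2|\le B\sqrt v\,|z|^3e^{|z|},\qquad
|e^{\ell(z)}-1-\ell(z)|\le C\varepsilon^2e^{C|z|}.
$$
Since $Z$ has mean 0, variance 1 and bounded exponential moments, (12) yields
$$
2\Delta_{n,k}=\mathbb E_{\mathbb P}\big|AZ-\tfrac B2(Z^2-1)\big|+o(\varepsilon)
=\mathbb E\big|AN-\tfrac B2(N^2-1)\big|+o(\varepsilon).
$$
For the second equality, pass to subsequences on which $(A,B)/\varepsilon$ converges. The last expectation is a norm of $(A,B)\in\mathbb R^2$, and so it has order $\varepsilon$. This proves (5), and (4) in this case.

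In the other two cases $R_{n,k}\asymp1$, so we only need to exclude $\Delta_{n,k}\to0$. We use the following observation. Let $f_n$ be concave and differentiable, let $X_n$ converge in distribution to a law with support $\mathbb R$, and suppose that $f_n(X_n)\to0$ in probability. Then $f_n'(x)\to0$ for every $x$. Indeed, every open interval contains points at which $f_n$ tends to 0, and $f_n'(x)$ lies between the slopes of chords to the left and to the right of $x$. If $\Delta_{n,k}\to0$, the logarithm of the density (12) tends to 0 in probability, so the observation applies to it.

*Case 2: $k\to\infty$ and $k/n\to\rho(y)>0$.* If $\Delta_{n,k}\to0$, then $\ell'(0)\to0$ and $\ell'(1)\to0$. But
$$
\ell'(0)-\ell'(1)=a\sqrt v\,(e^{\sqrt v}-1)\ge av,\qquad \theta v=av+\sqrt v\,\ell'(0).
$$
Thus $\theta v\to0$, contradicting $\kappa(y)>0$.

*Case 3: $k$ is constant.* If $n$ is also constant, there are finitely many maximizers $\hat\theta$, and for each of them $\Delta_{n,k}>0$ because $\hat b>0$.

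If $n\to\infty$, then (14) eventually gives $(k-1)/(\theta+\alpha)\ge2k/(\theta+2k)$, so $\theta$ is bounded. The right side of (14) then diverges, which forces $\theta\to-\alpha$. By (11), $\log T-\mu$ converges in distribution to $-\{\log G_{k-1}-\psi(k-1)\}/\alpha$, whose support is $\mathbb R$. As a function of $\log T$, the logarithm of (10) is concave, with derivative at most $\theta\to-\alpha$. The observation excludes $\Delta_{n,k}\to0$. ∎

The next lemma transfers the comparison to finite $m$. Its PD part is related to the limit theorem of [7], and we use the standard martingale of [4, 5]. We need the joint limit with $S$ in order to change measure.

**Lemma 5.** *In Lemma 2 suppose that $y<1$ and that $U_n=(\theta+n+m)/(\theta+n)\to U\in(1,\infty]$. Set*
$$
W=\sqrt\Lambda\,\big\{(1+K_{n,m}/\Lambda)\,U_n^{-\alpha}-1\big\},\qquad
\sigma^2=1-U^{-\alpha}-\alpha y^{1-\alpha}(1-U^{-1})>0 .
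$$
*Then $W$ has a centered Gaussian limit under both $\mathbb P_{\alpha,\theta}$ and $\mathbb Q_{\alpha,\hat b}$. The variances are, respectively,*
$$
\sigma^2\qquad\text{and}\qquad \sigma^2\,\frac{1+\kappa(y/U)}{1+\kappa(y)} .
$$

*Proof.* Under $\mathbb P$, observation $j+1$ is a new species with conditional probability $\pi_j=\alpha(K_j+\beta)/(\theta+j)$. Let $d_j=\Gamma(\theta+j)/\Gamma(\theta+j+\alpha)$. Uniformly in $j\ge n$,
$$
d_j=(\theta+j)^{-\alpha}\{1+O(1/n)\}.
$$
The sequence $Y_j=d_j(K_j+\beta)$ is a nonnegative martingale converging to $S$. By (11), $Y_n=\mathbb E_{\mathbb P}S$, so the martingale is closed by $S$. Doob's inequality and Lemma 2 give
$$
\mathbb E_{\mathbb P}\sup_{j\ge n}(Y_j/Y_n-1)^2=O(v).
$$
With $u_j=(\theta+j)/(\theta+n)$, we obtain $\pi_j=\pi_nu_j^{\alpha-1}\{1+o_{\mathbb P}(1)\}$ uniformly in $j\ge n$.

The increments of $\sqrt\Lambda\,Y_j/Y_n$ are bounded by $\Lambda^{-1/2}$. Their conditional variances, summed up to time $n+m$, equal
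$$
\frac1\Lambda\sum_{j=n}^{n+m-1}\Big(\frac{d_{j+1}}{d_n}\Big)^2\pi_j(1-\pi_j)
\ \xrightarrow{\ \mathbb P\ }\ \alpha\int_1^U\big(u^{-\alpha-1}-y^{1-\alpha}u^{-2}\big)\,du=\sigma^2 .
$$
The sum over the later times tends to $\bar\sigma^2=U^{-\alpha}-\alpha y^{1-\alpha}U^{-1}$.

A martingale array with uniformly vanishing increments, whose summed conditional variances converge in probability to a constant, has the corresponding Gaussian limit [13, Corollary 3.1]. Truncate each row where its remainder is negligible in $L^2$, and apply this result to linear combinations of the two sums. Since $W=\sqrt\Lambda(Y_{n+m}/Y_n-1)+o_{\mathbb P}(1)$, the variables $W$ and $\bar W=\sqrt\Lambda(S-Y_{n+m})/Y_n$ converge jointly to independent centered Gaussians with variances $\sigma^2$ and $\bar\sigma^2$.

Now $S/Y_n-1=-\alpha\sqrt v\,Z+O_{\mathbb P}(v)$, and $\alpha^2\Lambda v\to\sigma^2+\bar\sigma^2$. Hence
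$$
Z=-\frac{W+\bar W}{\sqrt{\sigma^2+\bar\sigma^2}}+o_{\mathbb P}(1).
$$
By Lemma 4 and uniform integrability, the limit under $\mathbb Q$ is the limit under $\mathbb P$ reweighted by $e^{-\kappa Z^2/2}$, where $\kappa=\kappa(y)$. The variance of $W$ becomes
$$
\sigma^2-\frac{\kappa\sigma^4}{(1+\kappa)(\sigma^2+\bar\sigma^2)}
=\frac{\sigma^2}{1+\kappa}\Big(1+\frac{\kappa\bar\sigma^2}{\sigma^2+\bar\sigma^2}\Big).
$$
Finally, $\kappa=y^\alpha(\sigma^2+\bar\sigma^2)/\alpha$ and $y^\alpha\bar\sigma^2/\alpha=\kappa(y/U)$. ∎

For a given sample, the likelihoods vanish locally uniformly in $\alpha$ as $\beta\to-1$, $\beta\to\infty$ or $b\to\infty$. The limit $b\to0$ is not optimal, by Lemma 3. Joint maximizers therefore exist as soon as the maximization can be confined to a compact set of discounts. Both proofs below establish this confinement.

**Proof of Theorem 2.** We first show that
$$
\hat\alpha_i-\alpha_0=o(1/\log n),\qquad i=1,2.
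\tag{19}
$$
Let $L$ denote either function in (2). Taking $\theta=0$ or $b\to0$ shows that we only need to consider parameters with $H(\alpha)+\log L\ge H(\alpha_0)$.

Suppose that $\alpha\le\alpha_0/3$. Since $r\le(k/n)^\alpha$ and $x/(1-e^{-x})\le1+x$, we have
$$
\frac\alpha{1-r}\le\alpha+\frac1{\log(n/k)}.
$$
Also,
$$
\sum_j\sum_{i<n_j}\log\frac{i-\alpha}{i-\alpha_0}\le\sum_j\sum_{i<n_j}\frac{\alpha_0}{i-\alpha_0}=k-1-\alpha_0H'(\alpha_0)=k\{1+o(1)\}.
$$
By (16), $H(\alpha)+\log L-H(\alpha_0)\le k\{1-\log3+o(1)\}<0$. These discounts are therefore excluded.

For $\alpha\ge\alpha_0/3$, (16) gives $\log L\le2k(k/n)^{\alpha_0/3}+\log n$ for large $n$, and this bound is $o(k/\log^2n)$. Since $H''\le-(k-1)$, every remaining candidate satisfies
$$
\tfrac12(k-1)(\alpha-\alpha_0)^2\le|H'(\alpha_0)|\,|\alpha-\alpha_0|+o(k/\log^2n).
$$
This proves (19).

In particular, $k/n^{\hat\alpha_i}\to s$. By Lemmas 1 and 2, the fitted $\beta$ at either discount tends to $\beta_*$. By Lemma 4, $\hat b\to b_*$.

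Next we use the likelihood equations in $\alpha$. Parametrize the PD prior by $(\alpha,\beta)$. At its maximizer,
$$
H'(\hat\alpha_1)=\beta\sum_{i=1}^{n-1}\frac1{i+\hat\theta}=\{\beta_*+o(1)\}\log n .
$$
For the GG prior put $q=(b/G_k)^{1/\alpha}$. Differentiating (2) gives
$$
-\partial_\alpha\log L_{\rm GG}
=\frac{\mathbb E\big[(n-1)q(1-q)^{n-2}\log(G_k/b)\,\mathbf 1_{\{q<1\}}\big]}{\alpha^2\,\mathbb E[(1-q)_+^{n-1}]}.
$$
At the maximizer, $nq\to(b_*/s)^{1/\alpha_0}=\alpha_0b_*$ in probability. Moreover, $(n-1)q(1-q)^{n-2}\le1$ on $\{q<1\}$, and $\log(G_k/b)/\log n\to\alpha_0$ in $L^1$. Hence
$$
H'(\hat\alpha_2)=\{b_*+o(1)\}\log n.
$$
By (6) and Scheffé's lemma, $H''/k\to-I$ uniformly between $\hat\alpha_1$ and $\hat\alpha_2$. Subtracting the two likelihood equations proves (7).

To prove (8), pass to a subsequence on which $1+m/n\to U\in[2,\infty]$. Apply Lemma 5, with $y=0$, at each fitted discount. Since $\beta$ is bounded,
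$$
\sqrt k\,\big\{\log(1+K_{n,m}/k)-\hat\alpha_i\log(1+m/n)\big\}
$$
converges to $(1-U^{-\alpha_0})^{1/2}N$, under $\hat{\mathbb P}$ for $i=1$ and under $\hat{\mathbb Q}$ for $i=2$. By (7) and $\log^2n=o(\sqrt k)$,
$$
\sqrt k\,(\hat\alpha_1-\hat\alpha_2)\log(1+m/n)\to\delta_*t/I.
$$
If $t=0$, the two laws have the same continuous limit after a common normalization. If $t>0$, then $U=\infty$, and we are comparing two unit Gaussians whose means differ by $\delta_*t/I$. This gives (8), including the case $t=\infty$.

It remains to verify (6) for the Zeta probabilities $q_j=Dj^{-1/\alpha}$, where now $\alpha=\alpha_0$. Suppose that $f(0)=0$ and $|f(l+1)-f(l)|\le C/(l+1)$, and put $F(q)=\mathbb Ef(\mathrm{Bin}(n,q))$. The total variation of $F$ on $[0,1]$ is $O(\log n)$. Comparing $\sum_jF(q_j)$ with an integral gives
$$
\begin{aligned}
\mathbb E\sum_lM_lf(l)&=\alpha D^\alpha\int_0^1F(q)q^{-\alpha-1}dq+O(\log n)\\
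&=\frac{D^\alpha\Gamma(1-\alpha)\,n!}{\Gamma(n+1-\alpha)}\sum_{l\le n}c_{l,\alpha}f(l)+O(\log n).
\end{aligned}
$$
The Efron–Stein inequality, applied by deleting one observation, bounds the variance by
$$
C^2n\sum_jq_j\,\mathbb E\big[(1+\mathrm{Bin}(n-1,q_j))^{-1}\big]=C^2\,\mathbb EK_n.
$$
Taking $f=\mathbf 1_{[1,\infty)}$ and $f=\mathbf 1_{\{l\}}$ gives $\mathbb EK_n=O(n^\alpha)$ and the first two conditions in (6), with $s=D^\alpha\Gamma(1-\alpha)$.

Finally, take $f(l)=\partial_\alpha\log c_{l,\alpha}$ for $l\ge1$. Then $\sum_lc_{l,\alpha}f(l)=0$, and the tail of this series beyond $n$ is $O(n^{-\alpha}\log n)$. Hence $H'(\alpha)=\sum_lM_lf(l)-1/\alpha$ is $O(n^{\alpha/2})$ in probability, which gives the third condition. The conclusions in probability follow by passing to almost surely convergent subsequences. ∎

**Proof of Theorem 3.** Write $p=p(\alpha_0,1-y)$ and $\rho=\rho(y)$. By dominated convergence, $k/J\to1$ and $n/J\to\sum_llp_l=1/\rho$.

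We first locate the maximizers. Delete one species of frequency one, and let $\bar p$ be the empirical distribution of the other $k-1$ frequencies. Since $\bar p_l\le Jp_l/(k-1)$, the Kullback–Leibler divergence satisfies
$$
\mathrm{KL}(\bar p\,\|\,p)\le\log\{J/(k-1)\}\to0.
$$
With $x=1-(1+z)^{-1/\alpha}$, direct substitution gives
$$
e^{H(\alpha)}g(z)=\frac{\prod_jn_j!\,p_{n_j}(\alpha,x)}{p_1(\alpha,x)}
=C_J\exp\{-(k-1)\,\mathrm{KL}(\bar p\,\|\,p(\alpha,x))\},
\tag{20}
$$
where $C_J$ does not depend on $(\alpha,x)$.

Let $z_0=y^{-\alpha_0}-1$. At $\alpha=\alpha_0$, take $b=k/z_0$ or $\beta=k/z_0$. The functions (2) are then expectations of $g$ at a random point tending to $z_0$ in probability. Near $z_0$, the functions $n^{-1}\log g$ are uniformly Lipschitz. Hence, at these reference parameters, both families satisfy
$$
H+\log L\ge\log C_J-o(n).
\tag{21}
$$
The reference value of $\theta/n$ tends to $\lambda_0=y/(1-y)$.

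The identities $2p_2/p_1=(1-\alpha)x$ and $3p_3/p_2=(2-\alpha)x$ express $\alpha$ as a smooth function of $(p_1,p_2,p_3)$ near $p$. The total variation distance between $p(\alpha,x)$ and $p$ is therefore at least $c|\alpha-\alpha_0|$, for all $(\alpha,x)$. By (16), (20) and Pinsker's inequality,
$$
H(\alpha)+\log L\le\log C_J-c'n(\alpha-\alpha_0)^2+o(n),
\tag{22}
$$
uniformly over all parameters of both families. Together, (21) and (22) show that the maximizers exist and that $\hat\alpha_1,\hat\alpha_2\to\alpha_0$.

Next we compare the two fits on the scale $n^{-1/2}$. Let $\mathcal L_n(\alpha,\lambda)=H(\alpha)+\log L_{\rm PD}(\alpha,n\lambda)$. Up to an additive constant, $\mathcal L_n/n$ converges in $C^2$ near $(\alpha_0,\lambda_0)$ to
$$
\mathcal L(\alpha,\lambda)=\int_0^\rho\log(\lambda+\alpha u)\,du-\int_0^1\log(\lambda+u)\,du+\rho\sum_lp_l\log(1-\alpha)_{l-1}.
$$
This follows from Riemann sums and the bound $M_l\le Jp_l$. By (21) and (22),
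$$
\mathcal L(\alpha,\lambda)\le\mathcal L(\alpha_0,\lambda_0)-c'(\alpha-\alpha_0)^2.
$$
The Hessian at $(\alpha_0,\lambda_0)$ is thus negative semidefinite, and any null vector has zero $\alpha$-component. But
$$
\partial^2_\lambda\mathcal L(\alpha_0,\lambda_0)=-\frac{\rho}{\lambda_0(\lambda_0+\alpha_0\rho)}+\frac1{\lambda_0(1+\lambda_0)}=-\frac{\gamma-\kappa(y)}{\lambda_0}<0,
$$
so the Hessian is negative definite.

Let $\theta_1=\hat\theta$, let $\theta_2$ maximize $L_{\rm PD}(\hat\alpha_2,\cdot)$, and set $\xi_i=(\hat\alpha_i,\theta_i/n)$. By Lemma 2, both points tend to $(\alpha_0,\lambda_0)$. Put
$$
D_i=\log\frac{\max_bL_{\rm GG}(\hat\alpha_i,b)}{L_{\rm PD}(\hat\alpha_i,\theta_i)}.
$$
By (18), $D_1$ and $D_2$ have the same finite limit. The gradient of $\mathcal L_n$ vanishes at $\xi_1$, and $\hat\alpha_2$ is optimal for the GG family. Consequently,
$$
c''n\,|\xi_1-\xi_2|^2\le\mathcal L_n(\xi_1)-\mathcal L_n(\xi_2)\le D_2-D_1\to0 .
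\tag{23}
$$

Apply Lemma 5 to $\hat{\mathbb P}$ at $\xi_1$, and to $\hat{\mathbb Q}$ at $\xi_2$. In both cases $U=1+\tau(1-y)$. The centering of $K_{n,m}$ at $\xi=(\alpha,\lambda)$ is
$$
n\Big(\frac kn+\frac\lambda\alpha\Big)\Big\{\Big(1+\frac{m}{n(1+\lambda)}\Big)^\alpha-1\Big\}.
$$
This function has Lipschitz constant $O(n)$ near $(\alpha_0,\lambda_0)$. By (23), the two centerings differ by $o(\sqrt n)$. The two scale factors $\sqrt\Lambda\,U_n^\alpha$ are asymptotic to the same positive multiple of $\sqrt n$. The Gaussian limits and (9) follow.

Finally, by (1), the Gamma mixing variable is distributed as $(G_\theta/T)^\alpha$ given $T$ and the sample. At $\xi_1$ we have $G_\theta/\theta\to1$ and $Te^{-\mu}\to1$ in probability. The mixing variable is therefore asymptotic in probability to
$$
(\theta e^{-\mu})^\alpha=\beta^\alpha b_0^{1-\alpha}\sim n\lambda_0/\alpha_0.
$$
By Lemma 4, $\hat b\sim n\lambda_0/\alpha_0$ as well. ∎
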